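\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Global Update Tracking: A Short Convergence Proof\\ without a Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global Update Tracking (GUT) is a decentralized learning algorithm for heterogeneous data that sends one vector per link in each round. Aketi, Hashemi and Roy established its rate on smooth non-convex problems by deriving coupled recursions for the objective, the consensus error and a bias term, and balancing them in a Lyapunov function. We give a shorter proof that needs neither the bias recursion nor the Lyapunov function. One induction, based on the triangle inequality, keeps the agents within a fixed root-mean-square distance of their average at all times. The average then performs stochastic gradient descent with a uniformly small error, and the usual descent step finishes the proof. The argument covers the full range of parameters of the original theorem and lowers its three constants from $(4,4,1248)$ to $(2,1,50)$.
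\end{abstract}

\section{Introduction}

In decentralized learning, agents that hold separate datasets train a common model by exchanging messages with their neighbors in a graph. Lian et al.~\cite{dsgd} showed that Decentralized Stochastic Gradient Descent (DSGD) has the same leading convergence term as centralized SGD, and Koloskova et al.~\cite{unified} gave a unified analysis of its gossip-based variants. These bounds deteriorate when the local data distributions differ.

Several methods address this heterogeneity. Gradient tracking~\cite{next} estimates the global gradient but transmits a second vector in each round. The $D^2$ algorithm~\cite{d2} and Quasi-Global Momentum (QGM)~\cite{qgm} build corrections from past iterates. Global Update Tracking (\textit{GUT}), due to Aketi, Hashemi and Roy~\cite{gut}, tracks model updates and has the communication cost of DSGD. Theorem~1 of~\cite{gut} gives it a non-asymptotic rate with linear speedup.

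The only earlier proof of that theorem that we know is the original one, which has a structure similar to the analysis of QGM by Lin et al.~\cite{qgm}. It treats the tracking correction as an additional state variable. The second moment of this variable and the squared consensus error each receive a recursion in terms of the other, and a weighted sum of both with the objective serves as a Lyapunov function. This prompts a question: \textit{does the tracking correction need an analysis of its own?}

It does not. The correction is an explicit linear function of the last two iterates and the previous gradient. An induction hypothesis that bounds the disagreement of all past iterates therefore already bounds the disagreement of the correction. If disagreement is measured by a seminorm rather than by its square, the contributions add, and the contraction from one gossip step exceeds their sum.

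The tools we use are known. Two-step recursions in the model parameters appear in EXTRA~\cite{extra}, in $D^2$, and in the analysis of gradient tracking by Alghunaim and Yuan~\cite{ay}. Ours is the bias-correction form of \textit{GUT} given in~\cite{gut}, with the bias written out. Larsson and Michelusi~\cite{lm} control root-mean-square errors by induction for decentralized gradient descent on strongly convex problems. Nguyen and Uribe~\cite{nu} bound the consensus error by Minkowski's inequality, taken jointly over agents and randomness, for a method with bounded gradients and no tracking. Our last step is the descent argument for biased SGD, as in Ajalloeian and Stich~\cite{biased}. What we add is the observation that these tools make the coupled analysis of \textit{GUT} unnecessary. No result of the cited papers is assumed in our proof.

\subsection{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of Theorem~1 of~\cite{gut}, with a smaller constant in every term.
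\item We replace its two coupled error recursions and its Lyapunov function by one induction, which bounds the consensus error at every iteration.
\item The proof applies whether gradients are evaluated after gossip, as in the pseudo-code of~\cite{gut}, or before gossip, as in the analysis given there.
\end{itemize}

\section{Background}

A network of $n$ agents seeks to minimize
\begin{equation}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\E_{d_i\sim D_i}[F_i(x;d_i)],\qquad x\in\mathbb{R}^d,
\end{equation}
where $D_i$ is the data distribution of agent $i$ and $f^*=\inf f>-\infty$. Agent $i$ holds a model $x_i^t$ at iteration $t$, and all agents start from the same deterministic point. A gossip step replaces $x_i^t$ by $\sum_j w_{ij}x_j^t$, where $W=[w_{ij}]$ is the mixing matrix.

We stack vectors $a_1,\dots,a_n$ as the \emph{rows} of a matrix $A\in\mathbb{R}^{n\times d}$, so that gossip is the map $A\mapsto WA$. We write $\bar a=\frac1n\sum_i a_i$ and $\bar A=\one\bar a^\top$, where $\one$ is the all-ones vector.

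\section{Global Update Tracking}

At iteration $t$, each agent draws a sample $d_i^t\sim D_i$, independently of the past and of the other agents, and computes $g_i^t=\nabla F_i(z_i^t;d_i^t)$. Algorithm~1 of~\cite{gut} uses the points $Z^t=WX^t$, while the proof in~\cite{gut} uses $Z^t=X^t$. We allow either choice. With step size $\eta>0$ and scaling factor $\mu\in[0,1)$, the \textit{GUT} iteration is
\begin{equation}\label{eq:gut}
\begin{aligned}
\Delta^t&=G^t-\tfrac1\eta(W-I)X^t,\\
Y^t&=\Delta^t+\mu\big[WY^{t-1}-\tfrac1\eta(W-I)X^t-\Delta^{t-1}\big],\\
X^{t+1}&=X^t-\eta Y^t.
\end{aligned}
\end{equation}
The buffers start at $Y^{-1}=\Delta^{-1}=0$, so the initial correction is zero, as in~\cite{gut}.

Set $X^{-1}=X^0$ and $G^{-1}=0$. Since $(W-I)X^0=0$, the first and third lines of \eqref{eq:gut} then hold for $t=-1$ as well. Using them to eliminate $\Delta$ and $Y$ from the second line gives, for all $t\ge0$,
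\begin{equation}\label{eq:two}
X^{t+1}=WX^t+\mu(2W-I)(X^t-X^{t-1})-\eta\,(G^t-\mu G^{t-1}).
\end{equation}
We work only with \eqref{eq:two} from now on.

\section{Convergence Guarantees}

We use the three assumptions of~\cite{gut}.

\begin{assumption}[Lipschitz Gradients]\label{as:lip}
For all $i$, $x$ and $y$, $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\end{assumption}

\begin{assumption}[Bounded Variance]\label{as:var}
For all $i$ and $x$, $\E_{d_i\sim D_i}\nabla F_i(x;d_i)=\nabla f_i(x)$ and
\[
\E_{d_i\sim D_i}\|\nabla F_i(x;d_i)-\nabla f_i(x)\|^2\le\sigma^2,\qquad
\frac1n\sum_{j=1}^n\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .
\]
\end{assumption}

\begin{assumption}[Doubly Stochastic Mixing Matrix]\label{as:mix}
$W\one=W^\top\one=\one$, and for some $\rho\in(0,1]$,
\begin{equation}\label{eq:mix}
\|WA-\bar A\|_F^2\le(1-\rho)\|A-\bar A\|_F^2\qquad\text{for all }A\in\mathbb{R}^{n\times d}.
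\end{equation}
\end{assumption}

The main text of~\cite{gut} attaches one weight to each undirected edge and states the last assumption as $\max\{|\lambda_2(W)|,|\lambda_n(W)|\}\le1-\rho$. For such a symmetric $W$, this gives \eqref{eq:mix} with the smaller factor $(1-\rho)^2$. Appendix~A.1 of~\cite{gut} also includes \eqref{eq:mix} itself in the assumption (with a misprinted extra $W$ on the right), and the proof there uses it. Assumption~\ref{as:mix} thus covers both formulations. We do not require symmetry.

\begin{theorem}[Convergence of \textit{GUT}]\label{thm}
Under Assumptions \ref{as:lip}--\ref{as:mix}, suppose that $0<\eta\le\frac{\rho}{7L}$ and $0\le\mu\le\frac{\rho}{42}$. Then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le\frac{2}{\eta T}\big(f(\bar x^0)-f^*\big)+\eta\frac{L\sigma^2}{n}+\eta^2\frac{25L^2}{\rho^2}(\sigma+\zeta)^2 .
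\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app}. Theorem~1 of~\cite{gut} assumes $\eta\le\frac\rho{7L}$ and $\frac{\mu}{1-\mu}\le\frac\rho{42}$, and bounds the same quantity by
\[
\frac{4}{\eta T}\big(f(\bar x^0)-f^*\big)+\eta\frac{4L\sigma^2}{n}+\eta^2\frac{1248L^2}{\rho^2}\big(\zeta^2+\sigma^2(2-\mu)\big).
\]
It follows from Theorem~\ref{thm} term by term, because $\mu\le\frac\mu{1-\mu}$ and $25(\sigma+\zeta)^2\le50\big(\zeta^2+\sigma^2(2-\mu)\big)$. We also recover the linear speedup stated in Corollary~1 of~\cite{gut}.

\begin{corollary}\label{cor}
Under Assumptions \ref{as:lip}--\ref{as:mix}, let $0\le\mu\le\frac\rho{42}$, $T\ge49nL^2/\rho^2$ and $\eta=\sqrt{n/T}$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le\frac{2(f(\bar x^0)-f^*)+L\sigma^2}{\sqrt{nT}}+\frac{25nL^2(\sigma+\zeta)^2}{\rho^2T}.
\]
\end{corollary}

\section{Discussion and Limitations}

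The proof reads two facts off \eqref{eq:two}, both under the hypotheses of Theorem~\ref{thm}. The first, which was observed in~\cite{gut}, is that the correction does not move the average.

\begin{lemma}\label{lem:avg}
For all $t\ge0$, $\bar x^{t+1}=\bar x^t-\eta\bar g^t$.
\end{lemma}

The second is that the agents stay close to that average.

\begin{lemma}\label{lem:spread}
For all $t\ge0$, $\big(\frac1n\E\|X^t-\bar X^t\|_F^2\big)^{1/2}\le R$, where $R=5\eta(\sigma+\zeta)/\rho$.
\end{lemma}

At distance $R$, gossip removes at least $\rho R/2$ of the disagreement. The difference of iterates in \eqref{eq:two} adds at most $6\mu R\le\rho R/7$, and the gradients add less than the remaining $5\rho R/14$. This is the whole proof of Lemma~\ref{lem:spread}. Since $R$ does not depend on $t$, it enters the descent inequality as a constant, and no error terms are left to cancel against each other. Table~\ref{tab} compares the two proofs.

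\begin{table}[ht]
\centering
\small
\caption{Steps in the two proofs.}\label{tab}
\begin{tabular}{lll}
\toprule
Step & Proof in~\cite{gut} & This proof\\
\midrule
Average iterate & averaging identity & the same identity\\
Consensus error & recursion coupled to the bias & one induction\\
Bias term & recursion coupled to the consensus error & not needed\\
Young's inequality & two tuned parameters & not needed\\
Objective & descent inequality & descent inequality\\
Telescoped quantity & three-term Lyapunov function & $f$ itself\\
\bottomrule
\end{tabular}
\end{table}

Bounding $X^t-X^{t-1}$ by the triangle inequality may look wasteful, but the resulting restriction $\mu=\mathcal{O}(\rho)$ is needed for any bound like Lemma~\ref{lem:spread}. Take two agents with $w_{11}=w_{22}=\rho/2$, exact gradients, and $f_1(x)=-f_2(x)=\zeta x$ on $\mathbb{R}$ with $\zeta>0$. Put $c=\mu(2\rho-3)$. Then \eqref{eq:two} gives the generating function
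\[
\sum_{t\ge0}(x_1^t-x_2^t)\,r^t=\frac{-2\eta\zeta\,r(1-\mu r)}{(1-r)\,q(r)},\qquad q(r)=1-(\rho-1+c)r+cr^2 .
\]
If $\mu>\rho/(6-4\rho)$, then $q(-1)=\rho+2c<0<q(0)$. The function then has a pole in $(-1,0)$, so $x_1^t-x_2^t$ is unbounded.

Our result shares the limitations of the original theorem. It assumes synchronous communication, and it covers neither the momentum variant \textit{QG-GUTm} nor the value $\mu=0.9$ used in the experiments of~\cite{gut}. The bound still contains $\zeta$, so it does not explain the reported advantage of \textit{GUT} over DSGD. Its higher-order noise term scales as $\sigma^2/\rho^2$, whereas $\sigma^2/\rho$ is known for DSGD~\cite{unified}.

\section{Conclusion}

In the parameter range of its convergence theorem, \textit{GUT} perturbs DSGD by less than one gossip step can absorb. A single induction makes this precise and reduces the theorem to the descent argument for SGD. The resulting proof has fewer steps than the original and gives smaller constants.

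\appendix

\section{Convergence Rate Proof}\label{app}

\subsection{Consequences of the Assumptions}

All expectations below are finite: $\nabla f_i$ grows at most linearly and the noise has bounded variance, so every iterate is square-integrable. For a random $n\times d$ matrix $A$, define
\[
\rms{A}=\Big(\frac1n\E\|A\|_F^2\Big)^{1/2},\qquad S(A)=\rms{A-\bar A}.
\]
The \emph{spread} $S$ is an $L^2$ norm composed with a linear map, so it satisfies the triangle inequality. Assumption~\ref{as:mix} and $\sqrt{1-\rho}\le1-\rho/2$ give
\begin{equation}\label{eq:W}
S(WA)\le(1-\rho/2)\,S(A),\qquad\text{and hence}\qquad S\big((2W-I)A\big)\le3S(A).
\end{equation}

Split each stochastic gradient into the global gradient, heterogeneity, drift and noise:
\begin{equation}\label{eq:split}
g_i^t=\nabla f(\bar x^t)
+\underbrace{\nabla f_i(\bar x^t)-\nabla f(\bar x^t)}_{h_i^t}
+\underbrace{\nabla f_i(z_i^t)-\nabla f_i(\bar x^t)}_{u_i^t}
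+\underbrace{g_i^t-\nabla f_i(z_i^t)}_{\xi_i^t}.
\end{equation}
For either choice of $Z^t$, the assumptions give
\begin{equation}\label{eq:parts}
\rms{H^t}\le\zeta,\qquad \rms{U^t}\le L\rms{Z^t-\bar X^t}\le L\,S(X^t),\qquad \rms{\Xi^t}\le\sigma .
\end{equation}
The first term of \eqref{eq:split} is common to all agents and has no spread. Also $S(A)\le\rms{A}$, because centering is an orthogonal projection. Therefore
\begin{equation}\label{eq:G}
S(G^t)\le\sigma+\zeta+L\,S(X^t).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:avg}}

Averaging the rows of \eqref{eq:two} and using $\one^\top W=\one^\top$ gives
\[
\bar x^{t+1}-\bar x^t+\eta\bar g^t=\mu\big(\bar x^t-\bar x^{t-1}+\eta\bar g^{t-1}\big).
\]
The right side is zero at $t=0$, so both sides are zero for all $t\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

We show $S(X^t)\le R$ by induction, starting from $S(X^{-1})=S(X^0)=0$. Let $t\ge0$ and suppose that $S(X^s)\le R$ for $-1\le s\le t$. Since $\eta(\sigma+\zeta)=\rho R/5$ and $\eta L\le\rho/7$, inequality \eqref{eq:G} and $G^{-1}=0$ give
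\begin{equation}\label{eq:etaG}
\eta\,S(G^s)\le\frac{\rho R}{5}+\frac{\rho R}{7}=\frac{12}{35}\rho R\qquad(-1\le s\le t).
\end{equation}
Now apply $S$ to \eqref{eq:two}:
\begin{align*}
S(X^{t+1})
&\overset{(a)}{\le}\Big(1-\frac\rho2\Big)S(X^t)+3\mu\big(S(X^t)+S(X^{t-1})\big)+\eta S(G^t)+\mu\eta S(G^{t-1})\\
&\overset{(b)}{\le}\Big(1-\frac\rho2+6\mu+(1+\mu)\frac{12}{35}\rho\Big)R\\
&\overset{(c)}{\le}\Big(1-\frac\rho2+\frac\rho7+\frac{43}{42}\cdot\frac{12}{35}\rho\Big)R
=\Big(1-\frac{3\rho}{490}\Big)R\le R .
\end{align*}
Step (a) is the triangle inequality with \eqref{eq:W}, step (b) is the induction hypothesis with \eqref{eq:etaG}, and step (c) holds because $\mu\le\rho/42\le1/42$. \qed

\subsection{Proof of Theorem~\ref{thm}}

Let $\E_t$ denote expectation conditional on the samples drawn before iteration $t$, and put $v^t=\nabla f(\bar x^t)$. Since $\bar h^t=0$, Lemma~\ref{lem:avg} and \eqref{eq:split} give
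\[
\bar x^{t+1}=\bar x^t-\eta\,(v^t+\bar u^t+\bar\xi^t).
\]
The vectors $v^t$ and $\bar u^t$ are determined by the earlier samples. Given those samples, the $\xi_i^t$ are independent with mean zero, so $\E_t\bar\xi^t=0$ and $\E_t\|\bar\xi^t\|^2\le\sigma^2/n$. Hence
\begin{align*}
\E_tf(\bar x^{t+1})
&\overset{(a)}{\le}f(\bar x^t)-\eta\langle v^t,v^t+\bar u^t\rangle+\frac{L\eta^2}{2}\Big(\|v^t+\bar u^t\|^2+\frac{\sigma^2}{n}\Big)\\
&\overset{(b)}{\le}f(\bar x^t)-\frac\eta2\|v^t\|^2+\frac\eta2\|\bar u^t\|^2+\frac{L\eta^2\sigma^2}{2n}.
\end{align*}
Step (a) is the $L$-smoothness of $f$. Step (b) combines $L\eta\le1$ with the identity $\|v+u\|^2-2\langle v,v+u\rangle=\|u\|^2-\|v\|^2$.

By Jensen's inequality, \eqref{eq:parts} and Lemma~\ref{lem:spread}, $\E\|\bar u^t\|^2\le\rms{U^t}^2\le L^2R^2$. Take expectations, sum over $t=0,\dots,T-1$, use $f(\bar x^T)\ge f^*$, and divide by $\eta T/2$:
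\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\bar x^t)\|^2\le\frac{2}{\eta T}\big(f(\bar x^0)-f^*\big)+\eta\frac{L\sigma^2}{n}+L^2R^2 .
\]
With $R=5\eta(\sigma+\zeta)/\rho$, this is \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor}}

The condition on $T$ says that $\eta=\sqrt{n/T}\le\frac{\rho}{7L}$. Substituting this $\eta$ into \eqref{eq:main} gives the bound. \qed

\end{document}
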